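# The Exact Price of Watermarking LLMs Online

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much distortion a red-green list watermark must add when its strength is chosen one token at a time. For i.i.d. green list probabilities, Cai, Liu, Wang, Zhong and Li proved that dual gradient ascent is within $O(T^{-1/2})$ per token of both the hindsight-optimal KL divergence and the detection target. We determine the optimal excess distortion, including its leading constant, under three detection requirements. If the target must be met in expectation, or for each text of a known length, the excess is an explicit multiple of $T^{-1}\log T$. If it must be met for each text and the length is unknown, the excess is an explicit multiple of $T^{-2/3}$, with a constant involving the first zero of the Airy function. One feedback scheme attains all three constants without knowing the distribution, and we prove matching lower bounds. A variant keeps the rate $T^{-2/3}$, up to logarithms, without independence.

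## 1 Introduction

A red-green list watermark (Kirchenbauer et al., 2023) favors a pseudorandom part of the vocabulary at each step of generation. A stronger preference makes the text easier to detect and moves it further from the original model. Cai et al. (2026) express this tension as a convex program: minimize the KL divergence subject to an average gain $\Delta$ in green list probability. The solution depends on tokens not yet generated, so it must be approximated online.

Their main theorem (Theorem 2.8 there) shows that an algorithm tuned to the length $T$ has total excess divergence $O(\sqrt T)$. It misses the total target by $O(\sqrt T)$ in expectation. Three issues remain:

- No lower bound is given.
- Their type II error bound (Proposition B.1 there) supposes that the constraint is met, which the theorem does not ensure.
- The length of a response is usually unknown when generation begins.

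Work on online resource allocation suggests part of the answer. For a known horizon and under curvature conditions, regret of order $\log T$ is attainable and unavoidable (Bray, 2025; Ma et al., 2025; Lyu, 2026). These results do not identify the optimal constant, and their algorithms need the horizon. We therefore ask: *What exactly does it cost to meet the detection target online? How does that cost change when the text may stop at any token?*

Our contributions are as follows. In Section 2, we give an algorithm that steers the accumulated surplus of green probability and compute its excess divergence (Theorem 2.3). In Section 3, we show that none of its leading constants can be reduced (Theorem 3.1). The table shows the totals over $T$ tokens. The parameters are defined in Section 2.2, and $a=2.338\ldots$

| Detection guarantee | Uses $T$ | Total excess KL divergence |
|---|---|---|
| Expected deficit $O(\sqrt T)$ (Cai et al.) | yes | $O(\sqrt T)$ |
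| Target met in expectation | no | $\frac{\tau^2}{2h}\log T$ |
| Target met by the finished text | yes | $\frac{\tau^2+\sigma^2}{2h}\log T$ |
| Target met by all long prefixes | no | $a\big(\frac{3\lambda^2\sigma^4}{2h}\big)^{1/3}T^{1/3}$ |

Under the hypotheses of Cai et al., the last guarantee holds almost surely for every prefix. We also prove a pathwise bound for dependent sequences (Theorem 2.4). Appendix A credits the earlier ideas that we use.

### 1.1 Model Setup

At step $t$, the language model gives the green list probability $G_t\in[0,1]$. The watermark observes $G_t$ and replaces it by $Q_t$. By data processing, the next-token KL divergence is at least the binary divergence $\mathrm{kl}(Q_t\|G_t)$. Equality holds when all green logits receive a common boost $\delta$. In that case $Q_t=q(G_t,\delta)$, where we write

$$q(g,\delta)=\frac{ge^\delta}{1-g+ge^\delta},\qquad d(g,\delta)=q(g,\delta)-g,\qquad \psi(g,\delta)=\log(1-g+ge^\delta)-g\delta .$$

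Note that $\partial_\delta\psi=d$ and $\partial_\delta d=q(1-q)$.

An *online algorithm* chooses $Q_t$ as any measurable function of $G_1,\dots,G_t$ and independent private randomness. Let $\mathcal F_t$ denote this information, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. We write $x^-=\max(-x,0)$. The positive constants $c,C$ may change from line to line and never depend on $t$ or $T$.

## 2 Trade-off between Excess Distortion and Detection Guarantees

### 2.1 Constrained Optimization Formulation

Define the *surplus*

$$X_t=\sum_{j\le t}(Q_j-G_j-\Delta),\qquad X_0=0 .$$

The program of Cai et al. minimizes $\frac1T\sum_{t\le T}\mathrm{kl}(Q_t\|G_t)$ subject to $X_T\ge0$. Its dual function and our benchmark are

$$\phi_T(\delta)=\delta\Delta-\frac1T\sum_{t\le T}\psi(G_t,\delta),\qquad \mathrm{OPT}_T=\max_{0\le\delta\le M}\phi_T(\delta).$$

By their Lemma 2.6, $\mathrm{OPT}_T$ is the value of the program whenever its multiplier is at most $M$, as they assume. In general it is at most that value, and it stays finite when the program is infeasible. The regret is

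$$R_T=\mathbb E\Big[\sum_{t\le T}\mathrm{kl}(Q_t\|G_t)-T\,\mathrm{OPT}_T\Big].$$

In this notation, their theorem states that $R_T\le C\sqrt T$ and $\mathbb EX_T\ge-C\sqrt T$.

### 2.2 Analytical Properties of the Problem

For $G\sim\mu$, put $\Psi(\delta)=\mathbb E\psi(G,\delta)$ and $m(\delta)=\Psi'(\delta)=\mathbb Ed(G,\delta)$.

**Assumption 2.1.** The $G_t$ are i.i.d. with an unknown law $\mu$, and $0<\Delta<m(M)$ for a known $M$.

An almost sure bound $M$ on the hindsight multiplier implies

$$d(G,M)\ge\Delta\quad\text{almost surely},\tag{S}$$

since otherwise all $T$ gains could fall short at once. The hypotheses of Cai et al. thus imply both (S) and Assumption 2.1, after raising $M$ by one. Assumption 2.1 alone also allows deterministic tokens, for which $G_t\in\{0,1\}$.

An ideal random partition with green ratio $\gamma$ gives the extra information $\mathbb EG=\gamma$. We treat the problem with and without it. Set $z(g)=g-\gamma$ if this identity is assumed, and $z\equiv0$ otherwise. A law is *admissible* if it satisfies Assumption 2.1 and $\mathbb Ez(G)=0$.

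Since $m(0)=0$ and $m'>0$, there is a unique $\lambda\in(0,M)$ with $m(\lambda)=\Delta$. Define

$$h=m'(\lambda),\quad \sigma^2=\operatorname{Var}d(G,\lambda),\quad \tau^2=\min_{\alpha\in\mathbb R}\operatorname{Var}\big(d(G,\lambda)-\alpha z(G)\big),\quad \beta=\Big(\frac{3\sigma^4}{2h\lambda}\Big)^{1/3}.$$

Also let $\ell_t=\mathrm{kl}(Q_t\|q(G_t,\lambda))$ and $L_T=\sum_{t\le T}\mathbb E\ell_t$.

**Proposition 2.2.** *Under Assumption 2.1, every online algorithm satisfies*

$$L_T+\lambda\,\mathbb EX_T-C\le R_T\le L_T+\lambda\,\mathbb EX_T .$$

An algorithm therefore pays for departing from the boost $\lambda$ and for the surplus it holds at the end.

### 2.3 Online Algorithm with Surplus Feedback

At step $t\ge2$, a bar denotes an average over $G_1,\dots,G_{t-1}$. We estimate $m$ by

$$\hat m_t(\delta)=\overline{d(\cdot,\delta)}-\bar z\;\overline{z\,d(\cdot,\delta)}\big/\overline{z^2},\qquad 0/0:=0 .$$

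Let $\Lambda_t(u)$ be the smallest minimizer of $|\hat m_t(\delta)-\Delta-u|$ over $[0,M]$. This is the boost estimated to give the surplus a drift of $u$.

Put $\hat\lambda_t=\Lambda_t(0)$. Let $\hat\sigma_t^2$ be the empirical variance of $d(\cdot,\hat\lambda_t)$, and let $\hat h_t$ be the empirical mean of $\partial_\delta d(\cdot,\hat\lambda_t)$. Set

$$b_t=\beta t^{1/3},\qquad \hat b_t=\Big(\frac{3\hat\sigma_t^4\,t}{2\hat h_t\hat\lambda_t}\Big)^{1/3}.$$

Finally, let $-a$ be the largest zero of the Airy function $\mathrm{Ai}$. For $y>0$, put $\varphi(y)=\mathrm{Ai}(y-a)$ and $A(y)=\varphi'(y)/\varphi(y)$.

**Algorithm 1 (Surplus feedback).** Fix one of the rules below and set $\delta_1=M$. For $t\ge2$, compute $u_t$ and set $\delta_t=\Lambda_t(u_t)$. At each step, add $\delta_t$ to the green logits, sample a token, and update $X_t$.

- **Rule A (in expectation).** Take $u_t=\dfrac{(\log t)^{3/4}-X_{t-1}}{t\sqrt{\log t}}$.
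- **Rule B (known length).** Take $u_t=\dfrac{(\log T)^{3/4}-X_{t-1}}{T-t+1}$.
- **Rule C (unknown length).** If $X_{t-1}\le t^{1/10}$ or $\hat\sigma_t\hat h_t\hat\lambda_t=0$, set $\delta_t=M$ directly. Otherwise take $u_t=\dfrac{\hat\sigma_t^2}{\hat b_t}A\Big(\dfrac{X_{t-1}}{\hat b_t}\Big)$.
- **Rule D (dependent sequences).** Use $z\equiv0$. Take $u_t=t^{-1/3}\log t$ if $X_{t-1}<t^{1/3}\log^2t$, and $u_t=-t^{-1/3}\log t$ otherwise.

Only Rule B uses $T$.

### 2.4 Algorithm Analysis

**Theorem 2.3.** *Let $\mu$ be admissible.*

*(a) Under Rule A, $\mathbb EX_T\ge0$ for all large $T$, and*

$$R_T=\frac{\tau^2}{2h}\log T+O\big((\log T)^{3/4}\big).$$

*(b) Under Rule B, $\mathbb P(X_T<0)+\mathbb EX_T^-\le Ce^{-c(\log T)^{3/4}}$, and*

$$R_T\le\frac{\tau^2+\sigma^2}{2h}\log T+O\big((\log T)^{3/4}\big).$$

*(c) Suppose $\sigma>0$. Under Rule C, $\mathbb P(X_t<0\text{ for some }t\ge n)\le Ce^{-cn^{1/10}}$ for every $n\ge 1$, and*

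$$\lim_{T\to\infty}\frac{R_T}{T^{1/3}}=a\lambda\beta=a\Big(\frac{3\lambda^2\sigma^4}{2h}\Big)^{1/3}.$$

*If (S) also holds, then almost surely $X_t\ge0$ for every $t$.*

The feasibility statements in (c) hold simultaneously in $t$, so they apply however the end of the text is chosen. The condition $\sigma>0$ excludes only certain laws supported on at most two points, because $d(\cdot,\lambda)$ is strictly concave. Under the hypotheses of Cai et al., Rule B can also be made almost surely feasible (Remark B.2).

Independence can be replaced by a deterministic averaging condition, at a logarithmic cost.

**Theorem 2.4.** *Let $G_1,G_2,\dots$ be any sequence in $[0,1]$. Suppose that, for some law $\mu$ with $0<\Delta<m(M)$ and some $D<\infty$,*

$$\Big|\sum_{t=i+1}^{j}\big(d(G_t,\delta)-m(\delta)\big)\Big|\le D\sqrt{j-i}\,\log(j+1)\qquad(0\le i<j,\ 0\le\delta\le M).\tag{1}$$

*Then Rule D, which knows neither $\mu$ nor $D$, satisfies for all large $T$*

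$$X_T\ge0,\qquad \frac1T\sum_{t\le T}\mathrm{kl}(Q_t\|G_t)\le\mathrm{OPT}_T+O\big(T^{-2/3}\log^2T\big).$$

Condition (1) holds almost surely for uniformly mixing sequences, even when earlier watermarking decisions affect later probabilities (Remark B.3).

## 3 Discussions on Optimality

### 3.1 Matching Lower Bounds

The lower bounds cover all online algorithms. They require less feasibility than Theorem 2.3 provides.

**Theorem 3.1.** *Let $\mu$ be admissible with $\sigma>0$. Let $\mathcal N$ be any total variation neighborhood of $\mu$ among admissible laws. All parameters below are those of $\mu$. In (a) and (b), the algorithm may depend on $T$ and $\mathcal N$.*

*(a) If $\inf_{\nu\in\mathcal N}\mathbb E_\nu X_T\ge-o(\log T)$, then*

$$\liminf_{T\to\infty}\ \sup_{\nu\in\mathcal N}\frac{R_T(\nu)}{\log T}\ge\frac{\tau^2}{2h}.$$

*(b) If $\sup_{\nu\in\mathcal N}\mathbb E_\nu X_T^-=o(\log T)$, then*

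$$\liminf_{T\to\infty}\ \sup_{\nu\in\mathcal N}\frac{R_T(\nu)}{\log T}\ge\frac{\tau^2+\sigma^2}{2h}.$$

*(c) Consider an algorithm that may know $\mu$ but does not depend on $T$. If $\mathbb EX_T^-=o(T^{1/3})$, then*

$$\limsup_{T\to\infty}\frac{R_T}{T^{1/3}}\ge a\Big(\frac{3\lambda^2\sigma^4}{2h}\Big)^{1/3}.$$

The remainders in Theorem 2.3(a,b) are uniform near $\mu$, so the first two constants are locally minimax. The third is optimal for each individual law.

### 3.2 Comparison of the Three Guarantees

The term $\tau^2/(2h)$ is the cost of learning $\lambda$, and it is paid early in the text. The term $\sigma^2/(2h)$ is the cost of landing on the target, and it is paid near the end.

When the end is unknown, the algorithm must keep a reserve throughout. Informally, holding the surplus positive and of size $b$ takes a drift of order $1/b$, which costs order $1/b^2$ per token. The unused reserve costs order $b$. Balancing $T/b^2$ against $b$ gives $T^{1/3}$. Learning is negligible on this scale, which is why $\tau$ does not appear in part (c).

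## 4 Conclusion

For the watermarking program of Cai et al., we determined the leading term of the online cost under three detection requirements. In particular, under their hypotheses one can meet the target on every prefix, without knowing the length, and still reduce the per-token gap from $O(T^{-1/2})$ to $O(T^{-2/3})$. The results are asymptotic and have not been tested on language models. The exact constants concern i.i.d. probabilities and algorithms that observe the model through $G_t$. For dependent sequences we prove only a rate.

## Appendix A. Related Literature

**Optimizing watermarks.** The program, its duality theory, and the optimality of a common boost are due to Cai et al. (2026). Gloaguen et al. (2026) derive the red-green scheme within a wider optimization framework. Wang et al. (2026) calibrate a fixed pair $(\gamma,\delta)$ to detection power before generation. We know of no sharper online guarantee for this program in the watermarking literature.

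**Logarithmic regret.** Rule B is re-solving with a small safety margin. Regret decompositions like Proposition 2.2, and the stopped-martingale analysis of re-solving, come from this literature (Jasin, 2014; Li and Ye, 2022; Bray, 2025; Ma et al., 2025). Bray gives explicit but unequal upper and lower constants for the uniform multisecretary problem. Lyu (2026) attains logarithmic regret with a first-order method. In parts (a) and (b), our contribution is the pair of matching constants; the order $\log T$ is expected from these works. The use of the van Trees inequality for regret follows Keskin and Zeevi (2014).

**Constraints at all times.** Ao et al. (2024) impose a budget constraint at every time in a linear allocation problem. They obtain worst-case regret of order $\sqrt T$, and $O(\log^2T)$ for discrete arrivals against a benchmark that also obeys every prefix constraint. Sarkar and Sinha (2025) give anytime square-root bounds for adversarial constraints.

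**Buffers and drift control.** The inverse-square relation between buffer size and cost, and two-rate policies like Rule D, go back to Berry and Gallager (2002). Kim and Randhawa (2018) obtain a cube-root loss in queue pricing through drift control, which is the closest precedent we know for part (c). Yang et al. (2025) study related trade-offs with learning. The limiting diffusion under Rule C is that of Ferrari and Spohn (2005), and solving quadratic drift control through a ground state is classical. What we add is the sharp constant for unknown-horizon regret in the discrete problem, attained with an unknown law and with feasibility at all times.

## Appendix B. Proofs in Section 2

### B.1 Preliminaries and Proof of Proposition 2.2

Expanding the logarithms gives, for every real $\delta$,

$$\mathrm{kl}(Q\|g)=\mathrm{kl}(Q\|q(g,\delta))+\delta(Q-g)-\psi(g,\delta).\tag{2}$$

Summing at $\delta=\lambda$ gives the pathwise identity

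$$\sum_{t\le T}\mathrm{kl}(Q_t\|G_t)-T\phi_T(\lambda)=\sum_{t\le T}\ell_t+\lambda X_T.\tag{3}$$

Let $K_t$ be the Kolmogorov distance between $\mu$ and the empirical law of $G_1,\dots,G_{t-1}$, with $K_1=1$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that

$$\mathbb P(K_t>x)\le2e^{-2(t-1)x^2}.$$

By integration by parts, the empirical mean of a Lipschitz function is within $CK_t$ of its expectation. This applies to $d$, $\partial_\delta d$, $z$ and their products, uniformly in $\delta\in[0,M]$.

Since $m'\ge c$ on $[0,M]$, we obtain

$$\phi_T(\delta)-\phi_T(\lambda)\le CK_{T+1}|\delta-\lambda|-c(\delta-\lambda)^2\le CK_{T+1}^2 .$$

Hence $0\le T\,\mathbb E[\mathrm{OPT}_T-\phi_T(\lambda)]\le C$. Together with (3), this proves Proposition 2.2. ∎

Write $\xi_t=X_t-X_{t-1}$. For Algorithm 1 we have $|\xi_t|\le1$, and we put $v_t=m(\delta_t)-\Delta$. Let $[u]$ be the projection of $u$ onto $J=[-\Delta,m(M)-\Delta]$, and let $e_t=\sup_{[0,M]}|\hat m_t-m|$. Define

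$$\zeta(g)=d(g,\lambda)-\Delta-\alpha_*z(g),\qquad \alpha_*=\mathbb E[z(G)d(G,\lambda)]/\mathbb Ez(G)^2,$$

again with $0/0=0$. Then $\mathbb E\zeta=\mathbb E\zeta z=0$ and $\mathbb E\zeta^2=\tau^2$. Let $\bar\zeta_t$ be the average of $\zeta$ over $G_1,\dots,G_{t-1}$.

**Lemma B.1.** *Let $\delta_t\in[0,M]$ be $\mathcal F_{t-1}$-measurable.*

*(i) We have $|\delta_t-\lambda|\le C|v_t|$, and*

$$\mathbb E_t\xi_t=v_t,\qquad \mathbb E_t\xi_t^2=\sigma^2+O(|v_t|),\qquad \mathbb E_t\ell_t=\frac{v_t^2}{2h}+O(|v_t|^3).$$

*(ii) If $\delta_t=\Lambda_t(u)$, then $|v_t-[u]|\le2e_t\le CK_t$.*

*(iii) If $\delta_t=\Lambda_t(u)$, then $|v_t-u+\bar\zeta_t|\le C(K_t^2+u^2)$.*

*Proof.* (i) The first three claims follow from $m'\ge c$, independence, and the Lipschitz property of $d$. By (2),

$$\mathbb E_t\ell_t=\Psi(\lambda)-\Psi(\delta_t)-(\lambda-\delta_t)m(\delta_t).$$

Taylor expansion gives the last claim.

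(ii) We first show that

$$e_t+\sup_{[0,M]}|\hat m_t'-m'|\le CK_t,\qquad |\hat m_t(\lambda)-\Delta-\bar\zeta_t|\le CK_t^2.\tag{4}$$

This is immediate if $\mathbb Ez^2=0$. Otherwise, the correction term in $\hat m_t$ and its derivative are bounded by $1$, by Cauchy–Schwarz. So we may assume that $K_t$ is small. Then $\overline{z^2}\ge\mathbb Ez^2/2$ and $|\bar z|\le CK_t$, which gives the first bound. The second expression equals $|\bar z|\,\big|\alpha_*-\overline{zd(\cdot,\lambda)}/\overline{z^2}\big|$, and both factors are $O(K_t)$.

Now compare $\delta_t$ with $m^{-1}(\Delta+[u])$ in the definition of $\Lambda_t$. This gives $|v_t-u|\le|[u]-u|+2e_t$. Since $v_t\in J$, the left side equals $|v_t-[u]|+|[u]-u|$, proving (ii).

(iii) The left side is at most $C+|u|$, so we may assume that $K_t+|u|$ is small. By the intermediate value theorem, $\hat m_t(\delta_t)=\Delta+u$. Hence (4) gives

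$$v_t-u=(m-\hat m_t)(\delta_t)=-\bar\zeta_t+O\big(K_t^2+K_t|\delta_t-\lambda|\big).$$

Finally, $|\delta_t-\lambda|\le C(|u|+K_t)$ by (i) and (ii). ∎

The constants in B.1–B.3 depend only on $M$, $\Delta$, and lower bounds for $\min_{[0,M]}m'$, for $m(M)-\Delta$, and for $\mathbb Ez^2$ when it is nonzero. This gives the local uniformity stated after Theorem 3.1.

### B.2 Proof of Theorem 2.3(a)

Put $\alpha_t=1/(t\sqrt{\log t})\in(0,1)$ for $t\ge2$. The martingale $\sum_{j\le t}(\xi_j-v_j)$ has $L^2$ norm at most $\sqrt t$. Lemma B.1(ii) therefore gives

$$\|X_t\|_2\le C\sqrt t+\sum_{j=2}^t\alpha_j\|X_{j-1}\|_2 .$$

Since $\sum_{j\le t}\alpha_j\sqrt j=o(\sqrt t)$, induction yields $\|X_t\|_2\le C\sqrt t$. Thus $\mathbb Eu_t^2\le C/(t\log t)$.

As $\mathbb E\bar\zeta_t=0$, Lemma B.1(iii) gives $\mathbb Ev_t=\mathbb Eu_t+O(1/t)$. Equivalently,

$$\mathbb EX_t=(1-\alpha_t)\mathbb EX_{t-1}+\alpha_t\big((\log t)^{3/4}+O(\sqrt{\log t})\big).$$

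This is a convex combination, and $\sum\alpha_t=\infty$. Hence $\mathbb EX_t\to\infty$ and $\mathbb EX_t=O((\log t)^{3/4})$.

The lemma and the boundedness of $v_t$ also give

$$|v_t+\bar\zeta_t|\le C(K_t^2+|u_t|),\qquad |v_t|^3\le C(K_t^3+u_t^2).$$

Since $\mathbb E\bar\zeta_t^2=\tau^2/(t-1)$, it follows that

$$\mathbb E\ell_t=\frac{\tau^2}{2ht}+O\Big(\frac1{t\sqrt{\log t}}\Big).$$

Sum over $t$ and apply Proposition 2.2. ∎

### B.3 Proof of Theorem 2.3(b)

Let $T$ be large, and put

$$s=(\log T)^{3/4},\qquad n_t=T-t+1,\qquad r_t=T^{-1/2}\log(eT/n_t).$$

Then $r_t\le Cn_t^{-1/2}$ and $\sum_t(r_t^2+r_tn_t^{-1/2})\le C$.

Fix $\varepsilon_0>0$ with $[-\varepsilon_0,\varepsilon_0]\subset J$, and set $u_1=s/T$. Let $S$ be the first $t\le T$ with $|u_t|>\varepsilon_0$, or $T+1$ if there is none. Then $S\ge2$. Since $u_{t+1}=u_t-(\xi_t-u_t)/(T-t)$, the stopped sequence $\tilde u_t=u_{t\wedge S}$ satisfies

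$$\tilde u_t=\frac sT-Z_t-B_t,\qquad Z_t=\sum_{j<t\wedge S}\frac{\xi_j-v_j}{T-j},\qquad B_t=\sum_{j<t\wedge S}\frac{v_j-u_j}{T-j}.$$

Let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm. Azuma's inequality and Lemma B.1(ii) give

$$\|Z_t\|_{\psi_2}\le Cn_t^{-1/2},\qquad \|B_t\|_{\psi_2}\le C\sum_{j<t}\frac{j^{-1/2}}{T-j}\le Cr_t .$$

Consequently $\|\tilde u_t\|_{\psi_2}\le Cn_t^{-1/2}$ and $\mathbb P(S\le t)\le Ce^{-cn_t}$.

*Final surplus.* We have $|X_{S-2}-s|\le\varepsilon_0(T-S+2)$, and $T-S+2$ steps remain after time $S-2$. Hence $|X_T-s|\le2(T-S+2)$, and so $\mathbb P(|X_T-s|>x)\le Ce^{-cx}$. This proves the feasibility claim and shows that $\mathbb EX_T=s+O(1)$.

*Distortion.* Apply Lemma B.1 on $\{t<S\}$. On $\{S\le t\}$, use only $|v_t|\le1$ and $|\tilde u_t|>\varepsilon_0$. For $t\ge2$ this gives

$$|v_t+\bar\zeta_t|\le C(K_t^2+|\tilde u_t|),\qquad |v_t|\le|\tilde u_t|+CK_t+\mathbf 1\{S\le t\}.\tag{5}$$

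In particular, $\|v_t\|_3\le C(t^{-1/2}+n_t^{-1/2})$. So $\sum_t\mathbb E|v_t|^3\le C$, and

$$\mathbb EZ_t^2\le\sum_{j<t}\frac{\sigma^2+C\,\mathbb E|v_j|}{(T-j)^2}\le\frac{\sigma^2}{n_t}+Cn_t^{-3/2}.$$

The two bounds in (5) now give, respectively,

$$\|v_t\|_2\le\begin{cases}\tau t^{-1/2}+Ct^{-1}+CT^{-1/2},&t\le T/2,\\ \sigma n_t^{-1/2}+Cn_t^{-3/4}+Cr_t,&t>T/2.\end{cases}$$

Squaring and summing yields $\sum_t\mathbb Ev_t^2\le(\tau^2+\sigma^2)\log T+C$. Lemma B.1(i) and Proposition 2.2 complete the proof. ∎

**Remark B.2.** Suppose (S) holds with $M-1$ in place of $M$. Then $G$ lies in a known compact subinterval of $(0,1)$, so $d(G,M)\ge\Delta+c_0$ for a known $c_0>0$. Modify Rule B to use $M$ whenever $X_{t-1}<1-c_0(T-t)$. By induction, $X_t\ge-c_0(T-t)$, and hence $X_T\ge0$. For $s\ge2$, the modification acts only when $u_t>c_0$. If we take $\varepsilon_0\le c_0$, it acts only at times $t\ge S$, and the proof above is unchanged.

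### B.4 Proof of Theorem 2.3(c)

The Airy equation $\varphi''=(y-a)\varphi$ and the standard asymptotics of $\mathrm{Ai}$ give

$$A'+A^2=y-a,\qquad yA(y)\to1\ \ (y\downarrow0),\qquad A(y)\sim-\sqrt y\ \ (y\to\infty).\tag{6}$$

Let $\pi$ be the probability measure on $(0,\infty)$ with density proportional to $\varphi^2$. Multiply the Airy equation by $\varphi$ and by $y\varphi'$, and integrate by parts. This gives $\int A^2d\pi=\int(a-y)\,d\pi=\int(2y-a)\,d\pi$. Therefore

$$\int y\,d\pi=\frac{2a}3,\qquad \int A^2\,d\pi=\frac a3.\tag{7}$$

Put $s_t=t^{1/10}$ and $\mathcal E_t=\{K_t\le t^{-2/5}\}\in\mathcal F_{t-1}$, so that $\mathbb P(\mathcal E_t^c)\le Ce^{-ct^{1/5}}$. On $\mathcal E_t$, Lemma B.1 shows that $\hat\lambda_t/\lambda$, $\hat\sigma_t/\sigma$ and $\hat b_t/b_t$ are all $1+O(t^{-2/5})$.

Write $x=X_{t-1}$ and $y=x/b_t$. For large $t$, on $\mathcal E_t\cap\{x>s_t\}$, we have $v_t=[u_t]+O(t^{-2/5})$. Since $b_tt^{-2/5}\to0$, (6) gives the following on this event:

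$$|v_t|\le C(1/y+\sqrt y)/b_t,\tag{8}$$

$$xv_t=\sigma^2yA(y)+o(1)\quad\text{uniformly for bounded }y,\tag{9}$$

$$v_t\le-2/b_t\quad\text{if }y\ge y_0,\text{ for a suitable constant }y_0.\tag{10}$$

For (9), note that $yA(y)$ is uniformly continuous on bounded intervals. Also $|u_t|\le C/s_t$ there, so $[u_t]=u_t$.

**Step 1: feasibility.** Under (S), each step either starts above $s_t\ge1$, or uses $M$ and does not decrease the surplus. Thus $X_t\ge0$ for all $t$.

In general, suppose $X_t<0$. Let $j\le t$ be the last index with $X_{j-1}>s_j$, or $0$ if there is none. Then $X_j\ge0$. The last $k=t-j$ steps all use $M$ and have a negative sum. Either $k\ge t/2$, or $k\ge X_j>(t/2)^{1/10}-1$. The variables $d(G_i,M)-\Delta$ are i.i.d. with positive mean. Hoeffding's inequality and a union bound over $k$ give

$$\mathbb P(X_t<0)\le Ce^{-ct^{1/10}}.$$

Summing over $t\ge n$ proves the feasibility claim. Since $|X_t|\le t$, every moment of $X_t^-$ decays faster than any power of $t$.

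**Step 2: the upper tail.** We use a drift argument in the manner of Hajek (1982). Fix a large $T$, and let $b=b_T$ and $t_1=\lceil T^{1/3}\rceil$. Put $H(x)=e^w-1-w$, where $w=\max(x/b-y_0,0)$. For $t_1<t\le T$, Taylor's theorem and (10) give, on $\mathcal E_t$,

$$\mathbb E_tH(X_t)-H(x)\le\frac{-2(e^w-1)+e^w}{b^2}\le\frac{1-H(x)}{b^2}.$$

Let $I_t$ be the indicator of $\bigcap_{t_1<j\le t}\mathcal E_j$. Then

$$\mathbb E[H(X_t)I_t]\le(1-b^{-2})\,\mathbb E[H(X_{t-1})I_{t-1}]+b^{-2}.$$

Since $H(X_{t_1})\le C$, we get $\mathbb E[H(X_T)I_T]\le C$. Also $\mathbb P(I_T=0)\le Ce^{-cT^{1/15}}$. With Step 1, this proves

$$\sup_T\mathbb E(X_T/b_T)^2<\infty.\tag{11}$$

**Step 3: the boundary.** Keep $b=b_T$, and put $s=(T/2)^{1/10}$. Let $U(x)=x^{-1/2}$ for $x\ge s$, continued by its tangent line for $x<s$. Consider $T/2\le t\le T$. With $\bar x=\max(x,s)$, Taylor's theorem gives

$$\mathbb E_tU(X_t)-U(x)\le-\tfrac12\bar x^{-3/2}v_t+\big(\tfrac38+o(1)\big)\bar x^{-5/2}\,\mathbb E_t\xi_t^2 .$$

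Fix $y_*>0$ such that $yA(y)\ge0.95$ on $(0,y_*]$. On $\mathcal E_t$ there are three cases.

- If $x\le s_t$, then $v_t=m(M)-\Delta$ and $\bar x\le2s$. The right side is at most $-cs^{-3/2}$.
- If $s_t<x\le y_*b_t$, then $xv_t\ge0.9\sigma^2$ by (9), and $\mathbb E_t\xi_t^2=\sigma^2+o(1)$. Since $0.45>3/8$, the right side is at most $-cx^{-5/2}$.
- If $x>y_*b_t$, then by (8) both the right side and $x^{-5/2}$ are at most $Cb^{-5/2}$.

Define $W_t=s^{-3/2}$ if $x\le s_t$, and $W_t=x^{-5/2}$ otherwise. The event $\mathcal E_t^c$ contributes negligibly, because $U$ is $1$-Lipschitz and $W_t\le1$. Hence

$$\mathbb EU(X_t)-\mathbb EU(X_{t-1})\le-c\,\mathbb EW_t+Cb^{-5/2}.\tag{12}$$

The definitions also give $U(x)\le b^2W_t+b^{-1/2}+x^-$. With Step 1, this turns (12) into

$$\mathbb EU(X_t)\le(1-cb^{-2})\,\mathbb EU(X_{t-1})+Cb^{-5/2}.$$

The initial value is $O(T)$, and $T/b^2\asymp T^{1/3}$. Therefore $\mathbb EU(X_t)\le Cb^{-1/2}$ for $0.6T\le t\le T$. By Markov's inequality, for $0<\varepsilon\le1$,

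$$\limsup_{T\to\infty}\mathbb P(X_T\le\varepsilon b_T)\le C\sqrt\varepsilon.\tag{13}$$

Summing (12) also gives $\sum_{3T/4<t\le T}\mathbb EW_t\le CTb^{-5/2}$. On $\mathcal E_t\cap\{x\le\varepsilon b_t\}$, Lemma B.1(i) and (8) give

$$\mathbb E_t\ell_t\le Cv_t^2\le CW_t\big(s^{3/2}+\sqrt{\varepsilon b}\big).$$

Here $s^{3/2}=o(\sqrt b)$, because $3/20<1/6$. So the block $(3T/4,T]$ contributes at most $C(\sqrt\varepsilon+o(1))T^{1/3}$ to the sum below. Adding geometrically shrinking blocks yields

$$\limsup_{T\to\infty}T^{-1/3}\sum_{t\le T}\mathbb E\big[\ell_t\mathbf 1\{X_{t-1}\le\varepsilon b_t\}\big]\le C\sqrt\varepsilon.\tag{14}$$

**Step 4: the limit law.** We show that $X_T/b_T\Rightarrow\pi$. Consider the diffusion

$$dY=\sigma^2A(Y)\,dr+\sigma\,d\mathsf B$$

on $(0,\infty)$, where $\mathsf B$ is a Brownian motion. Let $P_r$ be its semigroup. Its scale density $\varphi^{-2}$ is nonintegrable at both endpoints, so it is recurrent and reaches neither endpoint. Its speed measure is proportional to $\pi$.

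We use two standard results.

1. A recurrent regular one-dimensional diffusion with finite speed measure converges in law, from every starting point, to the normalized speed measure (Kallenberg, 2002, Chapter 23). Thus $P_r(y,\cdot)\Rightarrow\pi$. Solutions driven by the same Brownian motion stay ordered, so this convergence is uniform over $y$ in compact subsets of $(0,\infty)$.

2. The diffusion approximation theorem (Ethier and Kurtz, 1986, Theorem 7.4.1), localized to compact subsets of $(0,\infty)$, gives the following. Let $b\to\infty$, and let $(Y_k^b)_{k\le rb^2}$ be adapted sequences with increments at most $1/b$ in absolute value. Suppose $Y_0^b\Rightarrow\nu$, a law on $(0,\infty)$. Suppose the conditional means and second moments of the increments are $b^{-2}(\sigma^2A(Y_k^b)+o(1))$ and $b^{-2}(\sigma^2+o(1))$. These errors must be uniform in $k$ and on compact sets, outside an event of vanishing probability. Then $Y^b_{\lfloor rb^2\rfloor}\Rightarrow\nu P_r$.

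By (11) and (13), the laws of $X_T/b_T$ are tight. Their limit points form a tight family of laws on $(0,\infty)$. Let $\nu$ be a limit along some subsequence, and fix $r$. Along a further subsequence, $X_{T-\lfloor rb_T^2\rfloor}/b_T$ converges to a member $\nu_r$ of the same family.

Over the last $\lfloor rb_T^2\rfloor=o(T)$ steps we have $b_t/b_T\to1$. So (9) and Lemma B.1(i) verify the hypotheses of the second result, and $\nu=\nu_rP_r$. Now let $r\to\infty$. The first result and the tightness of $(\nu_r)$ give $\nu=\pi$.

**Step 5: the constant.** By Step 4, (11) and (7),

$$\mathbb EX_T\sim\tfrac23a\beta T^{1/3}.$$

By Step 4, (9) and Lemma B.1(i),

$$b_t^2\,\mathbb E\big[\ell_t\mathbf 1\{\varepsilon<X_{t-1}/b_t\le1/\varepsilon\}\big]\to\frac{\sigma^4}{2h}\int_\varepsilon^{1/\varepsilon}A^2\,d\pi .$$

By (8) and (11), the corresponding quantity for $X_{t-1}/b_t>1/\varepsilon$ is at most $C\varepsilon+o(1)$. The remaining region is controlled by (14). Use $\sum_{t\le T}b_t^{-2}\sim3T^{1/3}/\beta^2$ and let $\varepsilon\downarrow0$. This gives

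$$\frac{L_T}{T^{1/3}}\to\frac{a\sigma^4}{2h\beta^2}=\frac{a\lambda\beta}3 .$$

Proposition 2.2 now yields $R_T/T^{1/3}\to a\lambda\beta$. ∎

### B.5 Proof of Theorem 2.4

Put $\varepsilon_t=t^{-1/3}\log t$ and $B_t=t^{1/3}\log^2t$. By (1), $e_t\le D\log t/\sqrt{t-1}$. Choose $t_0$ beyond which $\varepsilon_t$ decreases, $\pm\varepsilon_t\in J$, and $2e_t\le\varepsilon_t/2$. The first inequality of Lemma B.1(ii) is deterministic, so $|v_t-u_t|\le\varepsilon_t/2$ for $t>t_0$.

Consider a run of $n$ consecutive steps in $(t_0,T]$ with $u_t>0$. Every boost in the run is at least $m^{-1}(\Delta+\varepsilon_T/2)$. By the monotonicity of $d$ and (1), the surplus changes by at least

$$\frac{n\varepsilon_T}2-D\sqrt n\log(T+1)\ge-V,\qquad V=\frac{D^2\log^2(T+1)}{2\varepsilon_T}=o(B_T).$$

Symmetrically, a run with $u_t<0$ raises the surplus by at most $V$.

Let $T$ be large. Let $j$ be the last step in $(t_0,T]$ with $u_j<0$, or $t_0$ if there is none.

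- If $j>T/2$, then $X_T\ge B_j-1-V>0$.
- If $j\le T/2$, then $X_j\ge-t_0$, so $X_T\ge-t_0+T\varepsilon_T/4-D\sqrt T\log(T+1)>0$.

Considering instead the last step with $u_j>0$ gives $X_T\le t_0+B_T+1+V$.

Finally, $\partial_\delta^2\psi\le1/4$ gives $\ell_t\le(\delta_t-\lambda)^2/8$, which is at most $C\varepsilon_t^2$ for $t>t_0$. Insert these bounds in (3) and use $\mathrm{OPT}_T\ge\phi_T(\lambda)$. ∎

**Remark B.3.** Suppose $\sum_{k\ge1}\|\mathbb P(G_{t+k}\in\cdot\mid\mathcal H_t)-\mu\|_{\rm TV}\le C$ almost surely for all $t\ge0$, where $(G_t)$ is adapted to $(\mathcal H_t)$. Put $f=d(\cdot,\delta)-m(\delta)$. Then $Z_t=\sum_{k\ge1}\mathbb E[f(G_{t+k})\mid\mathcal H_t]$ is bounded, and $f(G_t)+Z_t-Z_{t-1}$ is a bounded martingale difference.

By Azuma's inequality, each instance of (1) with $D=1$ fails with probability at most $Ce^{-c\log^2(j+1)}$. Take a union bound over $i<j$ and over a grid of boosts with spacing $1/j$. The Borel–Cantelli lemma and Lipschitz continuity in $\delta$ then give (1) with an almost surely finite $D$.

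## Appendix C. Proofs in Section 3

Put $\kappa=\sigma^2/h$. We may assume that each $\mathbb E\ell_t$ under consideration is finite, since otherwise the regret is infinite. Comparing (2) at $\delta$ and at $\delta+\theta$ gives

$$\mathrm{kl}(Q\|q(g,\delta))\ge\theta(Q-g)-\psi(g,\delta+\theta)+\psi(g,\delta).\tag{15}$$

### C.1 A One-Step Inequality

**Lemma C.1.** *Let $f\in C^3(\mathbb R)$ have bounded first three derivatives. Let $b\ge1$ and $Y=X_{t-1}/b$. Every online algorithm satisfies*

$$\Big(1+\frac1b\Big)\mathbb E\ell_t\ge\kappa\,\mathbb E\big[f(X_t/b)-f(Y)\big]-\frac{\kappa\sigma^2}{2b^2}\,\mathbb E\big[f''(Y)+f'(Y)^2\big]-\frac{C_f}{b^3}.$$

*Proof.* Apply (15) with $\delta=\lambda$ and the $\mathcal F_{t-1}$-measurable choice $\theta=\kappa f'(Y)/b$. Taylor expansion of $\Psi$ gives

$$\mathbb E\ell_t\ge\frac\kappa b\,\mathbb E[f'(Y)\xi_t]-\frac{\kappa\sigma^2}{2b^2}\,\mathbb Ef'(Y)^2-Cb^{-3}.$$

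Since $|\xi_t|\le2$ for any algorithm,

$$\frac{f'(Y)\xi_t}{b}=f(X_t/b)-f(Y)-\frac{f''(Y)\xi_t^2}{2b^2}+O(b^{-3}).$$

By Pinsker's inequality, $|Q_t-q(G_t,\lambda)|\le\sqrt{\ell_t}$. Hence $\xi_t^2=(d(G_t,\lambda)-\Delta)^2+O(\sqrt{\ell_t})$. Because $G_t$ is independent of $Y$,

$$\mathbb E[f''(Y)\xi_t^2]=\sigma^2\,\mathbb Ef''(Y)+O\big(\sqrt{\mathbb E\ell_t}\big).$$

Combine these displays and use $Cb^{-2}\sqrt{\mathbb E\ell_t}\le b^{-1}\mathbb E\ell_t+C^2b^{-3}$. ∎

### C.2 The Cost of a Known Endpoint

**Lemma C.2.** *For each $k\ge2$, every online algorithm satisfies*

$$\sum_{T/2<t\le T}\mathbb E\ell_t+\lambda\,\mathbb E|X_T|\ge\Big(1-\frac1k\Big)\frac{\sigma^2}{2h}\log T-C_k .$$

*The constant $C_k$ is uniform over laws near $\mu$.*

*Proof.* Take $f(y)=-k^2\log\cosh(y/k)$. This function is concave and satisfies $-k|y|\le f\le0$. The function $yf'(y)$ is nonpositive and Lipschitz. With $w=\tanh(y/k)$,

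$$yf'+f'^2+f''=-k^2w(\operatorname{artanh}w-w)-1+w^2\le-\frac{k^2w^4}3-1+w^2\le-1+k^{-2}.\tag{16}$$

Choose $n_0\ge1$ with $\sigma\sqrt{n_0}\ge\max(k,\kappa k/\lambda)$. Put

$$N_t=T-t+1+n_0,\qquad \varrho_t=\sigma\sqrt{N_t},\qquad Y_t=X_{t-1}/\varrho_t,\qquad F_t=\mathbb Ef(Y_t).$$

We have $\varrho_t/\varrho_{t+1}\ge1+1/(2N_t)$. Concavity, followed by the sign and Lipschitz properties of $yf'$, gives

$$f(X_t/\varrho_{t+1})\le f(X_t/\varrho_t)+\frac{Y_tf'(Y_t)}{2N_t}+CN_t^{-3/2}.$$

Lemma C.1 with $b=\varrho_t$, together with (16), now yields

$$\Big(1+\frac1k\Big)\mathbb E\ell_t\ge\kappa(F_{t+1}-F_t)+\frac{\kappa(1-k^{-2})}{2N_t}-CN_t^{-3/2}.$$

Sum over $T/2<t\le T$. The first value of $F_t$ is nonpositive, and $\kappa F_{T+1}\ge-\lambda\mathbb E|X_T|$ by the choice of $n_0$. Dividing by $1+1/k$ proves the claim. ∎

### C.3 The Cost of Learning

For small $\omega_0>0$ and $|\omega|\le\omega_0$, let $d\mu_\omega=(1+\omega\zeta)\,d\mu$. Since $\mathbb E\zeta=\mathbb E\zeta z=0$, these laws are admissible and lie in $\mathcal N$. They also satisfy (S) whenever $\mu$ does.

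Let $\lambda_\omega$ be the multiplier of $\mu_\omega$. Under $\mu_\omega$, the loss $\ell_t$ is defined using $\lambda_\omega$. Give $\omega$ the prior density $\rho(\omega)\propto(\omega_0^2-\omega^2)^2$.

**Lemma C.3.** *Every online algorithm satisfies*

$$\int\sum_{t\le T/2}\mathbb E_\omega\ell_t\;\rho(\omega)\,d\omega\ge(1-C\omega_0)\frac{\tau^2}{2h}\log T-C_{\omega_0},$$

*where $C$ does not depend on $\omega_0$.*

*Proof.* We may assume $\tau>0$. Throughout, $m$ and $\Psi$ refer to $\mu$. Put $V(\omega)=m(\lambda_\omega)$. The equation defining $\lambda_\omega$ reads

$$V(\omega)=\Delta-\omega\,\mathbb E[\zeta(G)d(G,\lambda_\omega)].$$

By the implicit function theorem, $V$ is smooth and $V'(\omega)=-\tau^2+O(\omega_0)$. The Fisher information of one observation is

$$I(\omega)=\mathbb E\frac{\zeta^2}{1+\omega\zeta}=\tau^2+O(\omega_0).$$

Given $\mathcal F_{t-1}$, the algorithm is a function $Q_t=Q(G_t)$. Define $\hat V=\int(Q(g)-g)\,d\mu(g)$, and let $\tilde V$ be its projection onto the range of $V$. Then $\tilde V$ is an estimator of $V(\omega)$ based on $t-1$ observations.

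Use $\mu_\omega\ge(1-C\omega_0)\mu$, and then apply (15) with $\delta=\lambda_\omega$ and $\theta=(\tilde V-V(\omega))/h=O(\omega_0)$. This gives

$$\mathbb E_\omega[\ell_t\mid\mathcal F_{t-1}]\ge(1-C\omega_0)\Big[\theta\big(\hat V-V(\omega)\big)-\frac{h+C\omega_0}2\theta^2\Big]\ge(1-C'\omega_0)\frac{(\tilde V-V(\omega))^2}{2h}.$$

For a smooth family and a prior vanishing at its endpoints, the van Trees inequality (Gill and Levit, 1995) states that

$$\int\mathbb E_\omega\big(\tilde V-V(\omega)\big)^2\rho\ \ge\ \frac{(\int V'\rho)^2}{(t-1)\int I\rho+\int\rho'^2/\rho}.$$

The right side is at least $(1-C\omega_0)\tau^2/(t+C\omega_0^{-2})$. Summing over $t\le T/2$ completes the proof. ∎

### C.4 Proof of Theorem 3.1

*Parts (a) and (b).* Under the hypothesis of (a), Proposition 2.2 gives $R_T(\mu_\omega)\ge L_T(\mu_\omega)-o(\log T)$, uniformly in $\omega$. Average over $\rho$ and apply Lemma C.3. Then let $T\to\infty$, followed by $\omega_0\downarrow0$.

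Under the hypothesis of (b), the identity $X_T=|X_T|-2X_T^-$ gives

$$R_T(\mu_\omega)\ge\sum_{t\le T/2}\mathbb E_\omega\ell_t+\Big(\sum_{T/2<t\le T}\mathbb E_\omega\ell_t+\lambda_\omega\mathbb E_\omega|X_T|\Big)-o(\log T).$$

Average over $\rho$. Apply Lemma C.3 to the first sum, and Lemma C.2 under each $\mu_\omega$ to the bracket. The parameters $\sigma$ and $h$ are continuous in $\omega$. Letting $T\to\infty$, and then $\omega_0\downarrow0$ and $k\to\infty$, proves (b).

*Part (c).* Suppose the claim fails. By Proposition 2.2, there is an $\varepsilon>0$ such that

$$L_t+\lambda\,\mathbb EX_t\le(a-4\varepsilon)\lambda b_{t+1}\quad\text{for all large }t.\tag{17}$$

Since $\mathbb EX_t^-=o(t^{1/3})$, this implies $L_t=O(t^{1/3})$.

We construct a test function. For large $k>a$, take a smooth cutoff $0\le\chi\le1$ with these properties:

- it is supported in $[-\varepsilon/2,2k]$;
- it equals $1$ on $[-\varepsilon/4,k]$;
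- it satisfies $|\chi'|\le2/k$ on $[k,2k]$.

Let $f'(y)=\chi(y)A(y+\varepsilon)$, extended by zero. Then $f$ is smooth and bounded. For $y\ge-\varepsilon/4$, (6) and $\chi^2\le\chi$ give

$$f''+f'^2\le\chi'(y)A(y+\varepsilon)+\chi(y)(y+\varepsilon-a)\le y-a+2\varepsilon$$

when $k$ is large, because the first term is $O(k^{-1/2})$. For $y<-\varepsilon/4$, the left side is bounded. Hence, for some constant $P$,

$$f''(y)+f'(y)^2\le y-a+2\varepsilon+Py^-\qquad(y\in\mathbb R).\tag{18}$$

Put $F_t=\mathbb Ef(X_{t-1}/b_t)$, a bounded sequence. Since $yf'(y)$ is bounded, $|f(x/b_t)-f(x/b_{t+1})|\le C/t$ for every $x$. The definition of $\beta$ gives

$$\frac{\kappa\sigma^2}{2b_t^2}=\frac{\lambda b_t}{3t}.$$

Lemma C.1 and (18), followed by (17), now give for all large $t$

$$\begin{aligned}\Big(1+\frac1{b_t}\Big)\mathbb E\ell_t&\ge\kappa(F_{t+1}-F_t)+\frac\lambda{3t}\Big[(a-2\varepsilon)b_t-\mathbb EX_{t-1}-P\,\mathbb EX_{t-1}^-\Big]-\frac Ct\\&\ge\kappa(F_{t+1}-F_t)+\frac{L_{t-1}}{3t}+\frac{\varepsilon\lambda b_t}{3t}.\end{aligned}$$

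Multiply by $t^{-1/3}$ and sum from a fixed large index to $T$. Summation by parts, with $L_t=O(t^{1/3})$ and $F_t$ bounded, gives

$$\sum t^{-1/3}\mathbb E\ell_t=\sum\frac{L_{t-1}}{3t^{4/3}}+O(1),\qquad \sum t^{-2/3}\mathbb E\ell_t=O(1),\qquad \sum t^{-1/3}(F_{t+1}-F_t)=O(1).$$

The terms involving $L_{t-1}$ cancel. What remains is $\frac{\varepsilon\lambda\beta}3\sum_{t\le T}t^{-1}=O(1)$, which is impossible. ∎
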